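# Averaged Relative Uncertainty: The Price of Mean-Feature Coverage in Offline Linear Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline equilibrium learning in two-player zero-sum linear Markov games (MGs). Zhong et al. (2022) bound the duality gap by the *relative uncertainty*, an expected elliptical norm of the features. In linear Markov decision processes (MDPs), the expectation can be moved inside the norm, so that only mean features need to be covered. We ask how far it can be moved in a game. The average over the current actions can be moved inside at no cost, by an efficient algorithm. Averaging over even one transition costs a factor $\widetilde\Theta(H\sqrt S)$, where $H$ is the horizon and $S$ is the number of states. The lower bound holds in dimension 16, against an opponent with two actions, and for learners that output history-dependent policies. If every equilibrium is covered, the cost is $\widetilde\Theta(H\sqrt{\min\{S,A,B\}})$, where $A$ and $B$ are the numbers of actions. Thus mean-feature coverage, which suffices in linear MDPs of any size, does not suffice in large linear games.

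## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from a fixed dataset. Its guarantees depend on how well the data cover the policies of interest. With linear features $\phi_h\in\mathbb R^d$ and regularized data covariances $\Lambda_h$, the coverage of a policy $\pi$ is usually measured by one of

$$\sum_{h}\mathbb E_\pi\|\phi_h\|_{\Lambda_h^{-1}}\qquad\text{and}\qquad\sum_h\big\|\mathbb E_\pi\phi_h\big\|_{\Lambda_h^{-1}}.$$

The first requires the data to cover the features that $\pi$ encounters (Jin et al., 2021). The second requires one vector per step and can be far smaller. In linear MDPs the second is enough: Zanette et al. (2021) compete with every policy up to $\widetilde O(H\sqrt d)$ times this quantity, whatever the number of states.

For zero-sum linear MGs, Zhong et al. (2022) introduced pessimistic minimax value iteration (PMVI) and bounded its duality gap by the relative uncertainty. This is the first quantity above, maximized over unilateral deviations from a Nash equilibrium (NE). Their lower bound is a worst-case statement on instances with one-hot features, and it leaves room for a guarantee in terms of the second quantity. We therefore ask:

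> (i) Can the expectation in the relative uncertainty be moved inside the norm?
>
> (ii) If not, which part of it can be moved, and what does the rest cost?

We answer both questions.

- **Averaging over actions is free.** A variant of PMVI keeps the same multiplicative factor with the current actions averaged inside the norm (Theorem 3.1). It converges on datasets where the relative uncertainty, and the duality gap of PMVI, stay bounded away from zero.
- **Averaging over one transition costs $\sqrt S$.** The optimal factor becomes $\widetilde\Theta(H\sqrt S)$, and averaging over the whole trajectory costs no more (Theorems 4.3 and 5.1). In particular, there are games with constant dimension, horizon and numbers of actions in which the mean features of all unilateral deviations are covered, yet an $\epsilon$-approximate NE needs $\Omega(S/\epsilon^2)$ trajectories.
- **The obstruction persists when all equilibria are covered.** The optimal factor is then $\widetilde\Theta(H\sqrt{\min\{S,A,B\}})$.

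The table lists the factor that multiplies each notion of uncertainty. The last two rows are for fixed $d\ge16$ and at least $H^2S$ trajectories.

| Averaged inside the norm | Equilibria covered | Factor |
|---|---|---|
| Nothing (Zhong et al., 2022) | one | $\widetilde O(dH)$ |
| The current actions | one | $\widetilde O(dH)$ |
| One transition, or the whole trajectory | one | $\widetilde\Theta(H\sqrt S)$ |
| One transition, or the whole trajectory | all | $\widetilde\Theta(H\sqrt{\min\{S,A,B\}})$ |

### 1.1 Related Work

**Offline Markov games.** Unilateral coverage is due to Cui and Du (2022a) and Zhong et al. (2022). Xiong et al. (2023) sharpen the factor in front of the relative uncertainty under an eigenvalue condition, keeping the expectation outside the norm. Cui and Du (2022b) attach bonuses to mixed strategies in tabular games, and Algorithm 1 carries their idea to linear features. Zhang et al. (2023) use pessimism at the initial state and pay for the size of a given policy class. Algorithm 2 is a model-based method of that type, as in Uehara and Sun (2022).

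**Mean-feature coverage.** This condition was developed for MDPs by Zanette et al. (2021), Gabbianelli et al. (2024) and Neu and Okolo (2024). In games, Viano et al. (2026) use a mean-feature coefficient for imitation learning. Their learner observes equilibrium play by experts that are limits of linear softmax policies, whereas ours receives no demonstrations. We know of no earlier result that separates games from MDPs under this condition.

**Comparison with Foster et al. (2022).** That work proves offline lower bounds that grow with $S$ by hiding structure in a large state space, an idea that we also use. It assumes only realizability of the value functions. Our games have exactly linear rewards and transitions, so they are Bellman complete, and the difficulty comes from the opponent.

## 2 Preliminaries

### 2.1 Linear Markov Game

A game has horizon $H$, state space $\mathcal S$, initial state $x$, transitions $\mathbb P_h$ and deterministic rewards $r_h\in[0,1]$. The max-player has $A$ actions and the min-player has $B$ actions. We write $S=|\mathcal S|$, which may be infinite in Section 3.

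**Assumption 2.1** (Xie et al., 2020). For a known map $\phi$ into $\mathbb R^d$,

$$r_h(s,a,b)=\phi(s,a,b)^\top\theta_h,\qquad \mathbb P_h(\cdot\mid s,a,b)=\phi(s,a,b)^\top\mu_h(\cdot).$$

Here $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int V\,d\mu_h\|\le\sqrt d$ for all $V:\mathcal S\to[0,1]$.

The Bellman backup of a function $V$ is then $\phi^\top w_h(V)$, where $w_h(V)=\theta_h+\int V\,d\mu_h$.

### 2.2 Nash Equilibrium and Performance Metrics

Let $V_h^{\pi,\nu}$ be the value of a policy pair, and put $V_h^{\pi,*}=\inf_\nu V_h^{\pi,\nu}$ and $V_h^{*,\nu}=\sup_\pi V_h^{\pi,\nu}$. Let $V_h^*$ be the minimax value and $Q_h^*=\phi^\top w_h(V_{h+1}^*)$.

As in Zhong et al. (2022), an NE is a pair of Markov policies that are mutual best responses from every state and step. Equivalently, it plays a saddle point of every matrix $Q_h^*(s,\cdot,\cdot)$. The output of a learner is evaluated by

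$$\mathrm{SubOpt}=V_1^{*,\widehat\nu}(x)-V_1^{\widehat\pi,*}(x).$$

Policies are Markov unless stated otherwise.

### 2.3 Offline Data Collecting Process

The dataset $\mathcal D$ has $K$ trajectories, indexed by $\tau$. They may be collected adaptively, subject to the compliance condition of Jin et al. (2021).

**Assumption 2.2.** Given $\{(s_h^i,a_h^i,b_h^i)\}_{i\le\tau}$ and $\{(r_h^i,s_{h+1}^i)\}_{i<\tau}$, the pair $(r_h^\tau,s_{h+1}^\tau)$ follows the law of the game at $(s_h^\tau,a_h^\tau,b_h^\tau)$.

### 2.4 Additional Notations

We write $\phi_h=\phi(s_h,a_h,b_h)$ and $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau,b_h^\tau)$. A mixed action in an argument of $\phi$ is averaged over. The map $\mathrm{clip}$ is the projection onto $[0,H]$. The ridge estimate of $w_h(V)$ is

$$\widehat w_h(V)=\Lambda_h^{-1}\sum_{\tau}\phi_h^\tau\big(r_h^\tau+V(s_{h+1}^\tau)\big),\qquad \Lambda_h=I+\sum_\tau\phi_h^\tau(\phi_h^\tau)^\top.$$

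For a failure probability $p$, let $\zeta=\log(2dHK/p)$.

## 3 Pessimistic Value Iteration with Averaged Features

PMVI penalizes each entry of a stage game and then mixes the actions. Algorithm 1 mixes the features first and penalizes the result.

**Algorithm 1.** Set $\underline V_{H+1}=\overline V_{H+1}=0$. For $h=H,\dots,1$:

1. For a state $s$ and a mixed action $\rho$, define
$$\underline F_h(s,\rho)=\min_b\Big\{\phi(s,\rho,b)^\top\widehat w_h(\underline V_{h+1})-\beta\|\phi(s,\rho,b)\|_{\Lambda_h^{-1}}\Big\},$$
$$\overline F_h(s,\rho)=\max_a\Big\{\phi(s,a,\rho)^\top\widehat w_h(\overline V_{h+1})+\beta\|\phi(s,a,\rho)\|_{\Lambda_h^{-1}}\Big\}.$$
2. Let $\widehat\pi_h(s)$ maximize $\underline F_h(s,\cdot)$, and let $\widehat\nu_h(s)$ minimize $\overline F_h(s,\cdot)$.
3. Set $\underline V_h(s)=\mathrm{clip}\,\underline F_h(s,\widehat\pi_h(s))$ and $\overline V_h(s)=\mathrm{clip}\,\overline F_h(s,\widehat\nu_h(s))$.

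Output $(\widehat\pi,\widehat\nu)$.

**Remark** (Computational efficiency). Each problem in step 2 is a second-order cone program of size polynomial in $d$, $A$ and $B$. It has to be solved only at states that occur in the data or during play.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and take $\beta=cdH\sqrt\zeta$ for a large absolute constant $c$. With probability at least $1-p$, Algorithm 1 satisfies, for every NE $(\pi^*,\nu^*)$,*

$$\mathrm{SubOpt}\le2\beta\sup_\nu\sum_{h=1}^H\mathbb E_{\pi^*,\nu}\|\phi(s_h,\pi_h^*,\nu_h)\|_{\Lambda_h^{-1}}+2\beta\sup_\pi\sum_{h=1}^H\mathbb E_{\pi,\nu^*}\|\phi(s_h,\pi_h,\nu_h^*)\|_{\Lambda_h^{-1}}.$$

*Proof.* The proof is in Appendix A. ∎

## 4 Sufficiency: Low Averaged Relative Uncertainty

### 4.1 Averaged Relative Uncertainty

**Definition 4.1.** Given conditioning variables $X_1,\dots,X_H$, let

$$u(\pi,\nu)=\sum_{h=1}^H\mathbb E_{\pi,\nu}\big\|\mathbb E_{\pi,\nu}[\phi_h\mid X_h]\big\|_{\Lambda_h^{-1}},$$

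where trajectories start at $x$ and the matrices $\Lambda_h$ are held fixed. The uncertainty of an NE is $\max\{\sup_\nu u(\pi^*,\nu),\sup_\pi u(\pi,\nu^*)\}$. Its infimum over all NEs is denoted as follows.

| $X_h$ | $(s_h,a_h,b_h)$ | $s_h$ | $(s_{h-1},a_{h-1},b_{h-1})$ | constant |
|---|---|---|---|---|
| Notation | $\mathrm{RU}$ | $\mathrm{RU}^{\rm act}$ | $\mathrm{RU}^{\rm step}$ | $\mathrm{RU}^{\rm mean}$ |

For $\mathrm{RU}^{\rm step}$ we take $X_1$ constant. A bar, as in $\overline{\mathrm{RU}}{}^{\rm mean}$, denotes the supremum over NEs in place of the infimum.

The first quantity is the relative uncertainty of Zhong et al. (2022). Jensen's inequality and the Markov property give

$$\mathrm{RU}\ge\mathrm{RU}^{\rm act}\ge\mathrm{RU}^{\rm step}\ge\mathrm{RU}^{\rm mean},\tag{1}$$

and likewise with bars. Theorem 3.1 implies $\mathrm{SubOpt}\le4\beta\,\mathrm{RU}^{\rm act}$.

### 4.2 Averaging over Actions Is a Strict Improvement

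**Proposition 4.2.** *There is a game with $d=3$ and $H=1$ and, for each even $K$, a dataset with $\mathrm{RU}\ge1/\sqrt2$ and $\mathrm{RU}^{\rm act}\le\sqrt{2/K}$. For large $K$, PMVI has $\mathrm{SubOpt}\ge1/4$ on this dataset.*

*Proof.* Take one state and $\theta_1=(1,0,1/4)$, with features and payoffs

$$\phi=\begin{pmatrix}e_1&e_2\\ e_2&e_1\\ \frac{e_1+e_2}2&e_3\end{pmatrix},\qquad r=\begin{pmatrix}1&0\\0&1\\ \frac12&\frac14\end{pmatrix}.$$

The unique NE is uniform on the first two rows and on the two columns, and its value is $1/2$. Let the data contain each entry of the last row $K/2$ times.

The mean feature of a unilateral deviation is a convex combination of the two observed features. Lemma D.3 therefore gives the bound on $\mathrm{RU}^{\rm act}$. The vector $e_1-e_2$ is an eigenvector of $\Lambda_1$ with eigenvalue 1. Hence $e_1$ and $e_2$ have $\Lambda_1^{-1}$-norm at least $1/\sqrt2$, which gives the bound on $\mathrm{RU}$.

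The ridge estimates of the entries in the first two rows are below $1/2$, so PMVI truncates their pessimistic values to zero once $\beta\ge1$. For large $K$, both pessimistic entries of the last row are positive. PMVI then selects that row, which guarantees only $1/4$. ∎

### 4.3 Learning from Mean Features

To average further, we apply pessimism only at the initial state. Let $\mathcal S$ be finite. Let $\Pi_1$ and $\Pi_2$ be closed sets of decision rules for the two players, where a decision rule maps states to mixed actions.

Below, $M$ ranges over the games that satisfy Assumption 2.1 with the given $\phi$. Let $\mathcal V$ consist of all functions $V_h^{\pi,*}(\cdot\,;M)$ and $V_h^{*,\nu}(\cdot\,;M)$ with $\pi\in\Pi_1^H$, $\nu\in\Pi_2^H$ and $h\le H+1$.

**Algorithm 2.**

1. Form $\mathcal C=\{M:\|\widehat w_h(V)-w_h(V;M)\|_{\Lambda_h}\le\beta\text{ for all }h\text{ and all }V\in\mathcal V\}$.
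2. Output a maximizer $\widehat\pi\in\Pi_1^H$ of $\inf_{M\in\mathcal C}V_1^{\pi,*}(x;M)$ and a minimizer $\widehat\nu\in\Pi_2^H$ of $\sup_{M\in\mathcal C}V_1^{*,\nu}(x;M)$.

**Theorem 4.3.** *Let Assumptions 2.1 and 2.2 hold, and let $c$ be a large absolute constant. Each of the following holds with probability at least $1-p$.*

*(i) If $\Pi_1,\Pi_2$ contain all decision rules and $\beta=cH\sqrt{S+d\zeta}$, then $\mathrm{SubOpt}\le4\beta\,\mathrm{RU}^{\rm mean}$.*

*(ii) For suitable $\Pi_1,\Pi_2$ that depend only on $\phi$, and $\beta=cH\sqrt{d\min\{A,B\}(\zeta+\log(SAB))}$, we have $\mathrm{SubOpt}\le4\beta\,\overline{\mathrm{RU}}{}^{\rm mean}$.*

*Proof.* The proof is in Appendix B. ∎

We make no claim about the running time of Algorithm 2. For fixed $d$, the better of the two choices gives $\mathrm{SubOpt}\le\widetilde O(H\sqrt{\min\{S,A,B\}})\,\overline{\mathrm{RU}}{}^{\rm mean}$.

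## 5 Necessity: Dependence on the Size of the Game

The factors in Theorem 4.3 come from union bounds, and they have no counterpart in MDPs. Our main result is that they are necessary, already when only one transition is averaged.

**Theorem 5.1.** *Let $H\ge4$, $K\ge1$, $S\ge15$, $A\ge4$ and $B\ge2$. Consider either of two cases:*

*(i) $N=S$ and $\mathsf U=\mathrm{RU}^{\rm step}$;*

*(ii) $N=\min\{S,A,B\}\ge15$ and $\mathsf U=\overline{\mathrm{RU}}{}^{\rm step}$.*

*There are a finite family of linear MGs of these sizes, with a common feature map of dimension 16, and a Markov behavior policy pair with the following properties. If $\mathcal D$ consists of $K$ independent trajectories of this pair, then every game in the family satisfies*

$$\mathbb E\,\mathsf U\le50H/\sqrt K.$$

*For every algorithm, which may be randomized and may output history-dependent policies, some game in the family satisfies*

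$$\mathbb E\,\mathrm{SubOpt}\ge c_0H\min\Big\{1,H\sqrt{N/K}\Big\},\qquad\mathbb E\Big[\frac{\mathrm{SubOpt}}{\mathsf U}\Big]\ge c_0\min\big\{\sqrt K,H\sqrt N\big\},$$

*where $c_0>0$ is an absolute constant.*

*Proof.* The proof is in Appendix C. ∎

By (1), the theorem also holds with "mean" in place of "step". Suppose that $K\ge H^2N$ and that an algorithm guarantees $\mathrm{SubOpt}\le C\,\mathsf U$ with probability $1-1/K$. Taking expectations gives $50C\ge c_0H\sqrt N-K^{-1/2}$. So the two factors obtained in Section 4.3 are optimal up to logarithms for fixed $d$.

At the other extreme, take $H=A=4$, $B=2$ and $S=K$ in case (i). The uncertainty is then $O(K^{-1/2})$, while the duality gap stays above a constant. With $B=1$ this is impossible, by Zanette et al. (2021).

The construction works as follows. The payoff has a direction that the data never reveal. The opponent pushes the mean feature along this direction, with a sign of its choice. The same move slightly tilts the next-state distribution according to a hidden pattern $z$. A max-player that acts according to $z$ cancels the push exactly, whichever sign was chosen.

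A learner with memory could try to cancel the push by reacting to the opponent's action. The size of the required reaction, however, depends on a transition probability that the data do not identify. The learner therefore has to estimate $z$, which has $\Omega(N)$ bits. In case (ii), the matrix games at the third step decode these bits from one real parameter, which forces every equilibrium to follow $z$.

## 6 Conclusion

In offline linear MGs, the average over the current actions can be moved inside the elliptical norm for free. The average over a transition cannot, and we have determined its cost up to logarithmic factors in fixed dimension.

Two questions remain open. One is the joint dependence on $d$ and the numbers of actions in Theorem 4.3(ii). The other is whether a margin condition lowers the cost when all equilibria are covered, since case (ii) of our construction uses exponentially small payoff differences.

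## Appendix A: Proof of Theorem 3.1

**Concentration.** Each $\underline V_h$ has the form

$$s\mapsto\mathrm{clip}\max_\rho\min_b\big\{\phi(s,\rho,b)^\top w-\beta\|\phi(s,\rho,b)\|_\Gamma\big\},\qquad\|w\|\le2HK,\quad0\preceq\Gamma\preceq I.$$

Replacing $(w,\Gamma)$ by $(w',\Gamma')$ changes this function by at most $\|w-w'\|+\beta\|\Gamma-\Gamma'\|_F^{1/2}$. The class therefore has a $1/K$-net of logarithmic size $O(d^2\log(2dHK\beta))$, and so does the class of the $\overline V_h$.

For large $c$, Lemma D.1 gives $\|\widehat w_h(V)-w_h(V)\|_{\Lambda_h}\le\beta$ on both classes, with probability at least $1-p$. On this event, every $v\in\mathbb R^d$ satisfies

$$0\le v^\top w_h(\underline V_{h+1})-\Big(v^\top\widehat w_h(\underline V_{h+1})-\beta\|v\|_{\Lambda_h^{-1}}\Big)\le2\beta\|v\|_{\Lambda_h^{-1}}.\tag{2}$$

**Pessimism.** Suppose that $\underline V_{h+1}\le V_{h+1}^{\widehat\pi,*}$. By (2),

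$$\underline F_h(s,\widehat\pi_h(s))\le\min_b\phi(s,\widehat\pi_h,b)^\top w_h(\underline V_{h+1})\le V_h^{\widehat\pi,*}(s)\in[0,H].$$

By induction, $\underline V_h\le V_h^{\widehat\pi,*}$ for all $h$. The display also shows that clipping never lowers $\underline F_h(s,\widehat\pi_h(s))$. Hence $\underline V_h(s)\ge\underline F_h(s,\pi_h^*(s))$.

**Comparison.** Let $\nu_h(s)$ attain the minimum in $\underline F_h(s,\pi_h^*(s))$. By (2),

$$\underline V_h(s)\ge\phi(s,\pi_h^*,\nu_h)^\top w_h(\underline V_{h+1})-2\beta\|\phi(s,\pi_h^*,\nu_h)\|_{\Lambda_h^{-1}}.$$

Take expectations under $(\pi^*,\nu)$ and sum over $h$. Since $V_1^{\pi^*,\nu}\ge V_1^*$, we obtain

$$V_1^{\widehat\pi,*}(x)\ge\underline V_1(x)\ge V_1^*(x)-2\beta\sum_h\mathbb E_{\pi^*,\nu}\|\phi(s_h,\pi_h^*,\nu_h)\|_{\Lambda_h^{-1}}.$$

The same argument with the inequalities reversed bounds $V_1^{*,\widehat\nu}(x)-V_1^*(x)$. Adding the two bounds proves the theorem. ∎

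## Appendix B: Proof of Theorem 4.3

Put $m=\min\{A,B\}$. Part (ii) needs a small class of policies that always contains an NE.

**Lemma B.1.** *There are closed sets $\Pi_1,\Pi_2$, depending only on $\phi$, such that every linear MG with feature map $\phi$ has an NE in $\Pi_1^H\times\Pi_2^H$. The associated class $\mathcal V$ has a $1/K$-net of logarithmic size $O(dm\log(2SABdHK))$.*

The lemma is proved in Appendix B.1. In part (i), $\mathcal V$ lies in the convex hull of $\{0,H\}^{\mathcal S}$, a set of size $2^S$. In both parts, Lemma D.1 therefore puts the true game in $\mathcal C$ with probability at least $1-p$. We work on this event. The objectives of Algorithm 2 are Lipschitz in the policies, so their optima are attained.

Let $(\pi^*,\nu^*)$ be an NE of the true game in $\Pi_1^H\times\Pi_2^H$, and fix $M\in\mathcal C$. Let $\nu$ be a Markov best response to $\pi^*$ in $M$, and put $V_h'=V_h^{\pi^*,*}(\cdot\,;M)\in\mathcal V$. Then $V'_h(s)=\phi(s,\pi^*_h,\nu_h)^\top w_h(V'_{h+1};M)$. Telescoping along trajectories of the true game gives

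$$V_1^{\pi^*,\nu}(x)-V_1'(x)=\sum_h(\mathbb E_{\pi^*,\nu}\phi_h)^\top\big(w_h(V_{h+1}')-w_h(V_{h+1}';M)\big)\le2\beta\sum_h\|\mathbb E_{\pi^*,\nu}\phi_h\|_{\Lambda_h^{-1}}.$$

The inequality holds because both games lie in $\mathcal C$. Using $V_1^{\pi^*,\nu}\ge V_1^*$ and the choice of $\widehat\pi$,

$$V_1^{\widehat\pi,*}(x)\ge\inf_{M\in\mathcal C}V_1^{\pi^*,*}(x;M)\ge V_1^*(x)-2\beta\sup_\nu\sum_h\|\mathbb E_{\pi^*,\nu}\phi_h\|_{\Lambda_h^{-1}}.$$

The min-player is treated symmetrically. In part (i) this applies to every NE, so we may take the infimum. In part (ii) it applies to the NE of Lemma B.1, whose uncertainty is at most the supremum. ∎

### B.1 Proof of Lemma B.1

**Selecting a maximin strategy.** We use basic solutions in the sense of Shapley and Snow (1950). For a state $s$ and $w\in\mathbb R^d$, let $G_{ab}=\phi(s,a,b)^\top w$. Consider the linear program that maximizes $v$ over mixed actions $\rho$, subject to $\sum_a\rho_aG_{ab}\ge v$ for all $b$.

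This program has an optimal vertex. If the vertex has support $I$, there is a set $J$ of $|I|$ columns such that it is the unique solution of

$$\sum_{a\in I}\rho_a=1,\qquad\sum_{a\in I}\rho_aG_{ab}=v\quad(b\in J).$$

In particular $|I|\le m$, and there are at most $L=(AB+1)^m$ pairs $(I,J)$.

Call a pair admissible if its system is nonsingular and its solution is feasible. Let $\pi_w(s)$ come from the admissible pair with the largest $v$, with ties broken in a fixed order. Then $\pi_w(s)$ is a maximin strategy of $G$.

Let $\Pi_1$ be the closure of $\{\pi_w:w\in\mathbb R^d\}$, and define $\Pi_2$ in the same way from $-G^\top$. Taking $w=w_h(V_{h+1}^*)$ at step $h$ gives an NE.

**Counting.** By Cramer's rule, $\rho_a=D_a/D$ and $v=D_v/D$, where $D,D_a,D_v$ are polynomials in $w$ of degree at most $m$. Put $T=\lceil2mHK\sqrt d\rceil$. For every state and all pairs $(I,J)$ and $(I',J')$, list the polynomials

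$$D,\qquad D_a-\tfrac lTD\ \ (a\in I,\ 0\le l\le T),\qquad\sum_{a\in I}D_aG_{ab}-D_v\ \ (\text{all }b),\qquad D_vD'-D_v'D.$$

There are at most $S(L(1+m(T+1)+B)+L^2)$ of them, each of degree at most $2m$. By Lemma D.2, they have $\exp(O(dm\log(2SABdHK)))$ sign patterns.

A sign pattern determines the selected pair at every state, and it determines each $\rho_a$ to within $1/T$. Choose one $w$ for each pattern. Every rule in $\Pi_1$ is then within $\ell_1$-distance $m/T$ of one chosen rule, at all states simultaneously.

Each max-player function in $\mathcal V$ has the form $s\mapsto\min_b\phi(s,\pi(s),b)^\top w'$, with $\pi\in\Pi_1$ and $\|w'\|\le H\sqrt d$. Replace $\pi$ by its chosen rule and $w'$ by a point of a $1/(2K)$-net, and clip the result. The error is at most $mH\sqrt d/T+1/(2K)\le1/K$. The min-player's functions are covered in the same way. ∎

## Appendix C: Proof of the Information-Theoretic Lower Bound

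We first construct the games and the data. We then bound the uncertainty from above and the suboptimality from below. Throughout, let

$$n=\Big\lfloor\frac{N-11}4\Big\rfloor\ge\frac N{18},\qquad W=H-3,\qquad\kappa=\frac16,\qquad\eta=\frac14\min\Big\{1,H\sqrt{n/K}\Big\}.$$

The parameter $\xi$ serves only to break ties. We set $\xi=0$ in case (i), and $\xi=\min\{\eta/3456,K^{-1/2}\}$ in case (ii).

### C.1 Matrix Games That Decode a Parameter

For each $i\in[n]$ we need two matrices $G_i^0,G_i^1$ of equal size with entries in $[0,1]$, and a label $\sigma_i(a)\in[-\frac12,\frac12]$ for each row $a$. Write $G_i^\omega=(1-\omega)G_i^0+\omega G_i^1$. We also need a number $\omega(z)\in[0,1]$ for each $z\in\{\pm1\}^n$.

In case (i), take zero matrices with one column and two rows, labelled $\pm\kappa$, and let $\omega(z)=0$. In case (ii), use the next lemma. It combines digit extraction by a tent map (cf. Telgarsky, 2016) with parametric linear programs that have exponentially many breakpoints (cf. Murty, 1980).

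**Lemma C.1.** *These objects can be chosen, with at most $n+3$ rows and $2n+5$ columns, so that the following holds for all $z$ and $i$. The matrix $G_i^{\omega(z)}$ has a unique maximin strategy, and its mean label is $\kappa z_i$.*

*Proof.* **Encoding.** Put $y_n=z_n$ and $y_l=z_l(y_{l+1}+2)/3$ for $1\le l<n$. Let $\omega=\omega(z)=y_0=(y_1+2)/3$. Then $z_ly_l\in[\frac13,1]$ and $y_l=3|y_{l-1}|-2$ for all $l\in[n]$.

Fix $i$, let $k=i+2$, and define

$$f_l(t)=3|t|-2\ \ (l\le i),\qquad f_{i+1}(t)=\max\{t,-\tfrac13\},\qquad f_{i+2}(t)=\max\{-3t,-1\}.$$

Each $f_l$ is 3-Lipschitz and is the maximum of two affine functions. The recursion $u_0^*=\omega$, $u_l^*=f_l(u_{l-1}^*)$ gives a point $u^*\in[-1,1]^k$ with $u_i^*=y_i$ and $u_k^*=-z_i$.

**A convex program.** For $u\in\mathbb R^k$, with the convention $u_0=\omega$, let

$$\delta(u)=\max\Big\{0,\max_{l\in[k]}\big(f_l(u_{l-1})-u_l\big)\Big\},\qquad\Phi(u)=\sum_{l=1}^k7^{-l}u_l+\delta(u).$$

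Put $\Delta_l=u_l-u_l^*$, so that $\Delta_0=0$. The Lipschitz bound gives $\Delta_l\ge-\delta(u)-3|\Delta_{l-1}|$, and hence $\Delta_l\ge|\Delta_l|-2\delta(u)-6|\Delta_{l-1}|$. Summing with weights $7^{-l}$ yields

$$\Phi(u)-\Phi(u^*)\ge\sum_{l=1}^k7^{-l-1}|\Delta_l|+\tfrac23\delta(u).$$

So $u^*$ is the unique minimizer of $\Phi$.

**The matrix.** The function $-\Phi$ is the minimum of $2k+1$ functions that are jointly affine in $(u,\omega)$. These functions are the columns. The rows are the points

$$v^0=(-1,\dots,-1),\qquad v^l=v^0+4ke_l\ \ (1\le l<k),\qquad v^k=v^0+4e_k,$$

which are the vertices of a simplex containing $[-1,1]^k$. Each entry is the column function evaluated at the row.

Mixed strategies correspond bijectively to points $u$ of the simplex, and the strategy $u$ guarantees $-\Phi(u)$. Thus $u^*$ is the unique maximin strategy. The entries are affine in $\omega$, and one increasing affine rescaling puts them in $[0,1]$ for all $\omega\in[0,1]$.

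Finally, set $\sigma_i(v)=-v_k/6\in\{\frac16,-\frac12\}$. The mean label is $-u_k^*/6=\kappa z_i$. ∎

### C.2 Construction of the Linear MG Class

**States.** There are the initial state $x$ and two absorbing states $g$ and $\bot$. For each $j\in\{\pm1\}$ there is a *branch*, which consists of

- two states $L_j$ and $R_j$, reached at step 2;
- $2n$ *pool states* $(j,i,t)$ with $i\in[n]$ and $t=\pm1$, reached at step 3;
- two *side states* $o_{j,t}$ with $t=\pm1$, reached at step 3.

This uses $4n+11\le S$ states. Any further states are unreachable copies of $\bot$.

**Features.** The 16 coordinates are named $g$, $\bot$, $(\mathrm{tie},\pm)$ and, for each $j$, $(\mathrm{in},j)$, $(L,j,\pm)$, $(R,j)$, $(\mathrm{out},j,\pm)$. Define

$$c_j(y)=\tfrac{1+y}2e_{\mathrm{out},j,+}+\tfrac{1-y}2e_{\mathrm{out},j,-},\qquad\ell_{j,b}=\tfrac12(e_{L,j,b}+e_{R,j}),\qquad\psi(v)=\tfrac34e_\bot+\tfrac14v.$$

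The feature map is given by the following table. At each state, surplus actions duplicate listed ones.

| State | Max-player | Min-player | Feature |
|---|---|---|---|
| $x$ | $j$ | stay | $e_{\mathrm{in},j}$ |
| $x$ | $j$ | exit | $\frac12(e_g+e_\bot)+\xi e_{\mathrm{tie},j}$ |
| $x$ | probe 1 | any | $e_\bot$ |
| $x$ | probe 2 | any | $\psi(e_g)$ |
| $L_j$ | go | $b=\pm1$ | $e_{L,j,b}$ |
| $R_j$ | go | $b=\pm1$ | $e_{R,j}$ |
| $L_j$ or $R_j$ | probe | $b=\pm1$ | $\psi(\ell_{j,b})$ |
| $(j,i,t)$ | row $a$ | column $b$ | $c_j(t\sigma_i(a))+\xi G_i^0(a,b)e_{\mathrm{tie},-}+\xi G_i^1(a,b)e_{\mathrm{tie},+}$ |
| $o_{j,t}$ | go | any | $c_j(t\kappa)$ |
| $(j,i,t)$ or $o_{j,t}$ | probe | any | $\psi(c_j(0))$ |
| $g$ | any | any | $e_g$ |
| $\bot$ | any | any | $e_\bot$ |

We call the argument of $c_j$ the *signed label*.

**Transitions.** A game is indexed by

$$z\in\{\pm1\}^n,\qquad j^*\in\{\pm1\},\qquad\alpha\in\{\tfrac14,\tfrac34\},\qquad\gamma\in\{\pm\tfrac12\}.$$

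Set $\gamma_{j^*}=0$ and $\gamma_{-j^*}=\gamma$. Let $U_j$ and $U_j'$ be the uniform distributions on the pool states and the side states of branch $j$. Define two signed measures of total mass zero,

$$Z_j=\frac1{2n}\sum_{i,t}tz_i\,\delta_{(j,i,t)},\qquad Z_j'=\frac12\sum_tt\,\delta_{o_{j,t}}.$$

At every step, the coordinates of $\mu_h$ are

$$\begin{aligned}
&\mu_g=\delta_g,\qquad\mu_\bot=\delta_\bot,\qquad\mu_{\mathrm{tie},\pm}=0,\qquad\mu_{\mathrm{in},j}=\tfrac12(\delta_{L_j}+\delta_{R_j}),\\
&\mu_{L,j,b}=\alpha U_j+(1-\alpha)U_j'+b\eta(Z_j-Z_j'),\\
&\mu_{R,j}=(1-\alpha)U_j+\alpha U_j',\\
&\mu_{\mathrm{out},j,\pm}=(\tfrac12\pm\gamma_j)\delta_g+(\tfrac12\mp\gamma_j)\delta_\bot.
\end{aligned}$$

Thus the feature $c_j(y)$ leads to $g$ with probability $\frac12+\gamma_jy$.

**Rewards.** With $\omega=\omega(z)$, set

$$\theta_1=2\xi(e_{\mathrm{in},+}+e_{\mathrm{in},-})+e_{\mathrm{tie},j^*},\quad\theta_2=0,\quad\theta_3=(1-\omega)e_{\mathrm{tie},-}+\omega e_{\mathrm{tie},+},\quad\theta_h=e_g\ \ (h\ge4).$$

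The return is $W\cdot\mathbf 1\{s_4=g\}$ plus a term in $[0,3\xi]$.

We check Assumption 2.1. Apart from the tie coordinates, each feature is a probability vector. The corresponding coordinates of $\mu_h$ are probability measures, because $\eta\le\frac14$. A feature that uses the tie coordinates has squared norm at most $\frac58+2\xi^2\le1$. All entries of $\theta_h$ and all rewards lie in $[0,1]$.

### C.3 Dataset Collecting Process

At $x$, the behavior min-player stays. The behavior max-player chooses each branch with probability $1/(2H^2)$ and splits the remaining probability equally between the two probes. Inside a branch, the max-player always probes. The min-player draws $b$ uniformly at $L_j$ and $R_j$. All other choices are fixed.

Two identities describe what the data reveal:

$$\ell_{j,b}^\top\mu=\tfrac12(U_j+U_j')+\tfrac{b\eta}2(Z_j-Z_j'),\qquad c_j(0)^\top\mu=\tfrac12(\delta_g+\delta_\bot).\tag{3}$$

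The tie coordinates never occur in the data. Hence **the law of $\mathcal D$ depends only on $z$**, and not on $(j^*,\alpha,\gamma)$. Denote it by $\mathbb P_z$.

A trajectory depends on $z$ only through the probe at step 2, which it reaches with probability $H^{-2}$. By (3), this probe leads to $(j,i,t)$ with probability $(1+b\eta tz_i)/(16n)$. If $z$ and $z'$ differ in one coordinate, then

$$\mathrm{KL}(\mathbb P_z\|\mathbb P_{z'})=\frac K{H^2}\cdot\frac{2\eta}{16n}\log\frac{1+\eta}{1-\eta}\le\frac{K\eta^2}{3nH^2}\le\frac1{48}.$$

Pinsker's inequality gives

$$\mathrm{TV}(\mathbb P_z,\mathbb P_{z'})\le\tfrac16.\tag{4}$$

### C.4 Upper Bound on the Uncertainty

**Lemma C.2.** *Every game in the family has $V_1^*(x)\ge W/2$ and $\mathbb E\,\mathsf U\le50H/\sqrt K$.*

*Proof.* **The equilibria.** We apply backward induction in branch $j^*$, where $\gamma_{j^*}=0$.

- At step 3, a probe has value $W/8$. The action "go" at a side state has value $W/2$. At a pool state, the rows have the payoff matrix $W/2+\xi G_i^\omega$.
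- At step 2, "go" has value at least $W/2$. A probe has value at most $(W/2+\xi)/4<W/2$.
- At $x$, a probe has value at most $W/4$, and
$$Q_1^*(x,j^*,\text{exit})=\tfrac W2+\xi,\qquad Q_1^*(x,-j^*,\text{exit})=\tfrac W2,\qquad Q_1^*(x,j^*,\text{stay})\ge\tfrac W2+2\xi.$$

So $(j^*,\text{exit})$ is a saddle point, and $V_1^*(x)=W/2+\xi$.

Call an NE *regular* if it plays $(j^*,\text{exit})$ at $x$, does not probe in branch $j^*$, and has mean label $\kappa z_i$ at each $(j^*,i,t)$ at step 3. In case (i), a regular NE exists, because both rows are optimal at these pool states. In case (ii), every NE is regular. Indeed, the saddle point at $x$ is strict up to duplicated actions, probes in branch $j^*$ are strictly dominated, and Lemma C.1 determines the mean labels.

**Conditional mean features.** Fix a regular NE. The tie coordinates contribute at most $3\xi$ to the uncertainty, since $\Lambda_h\succeq I$. We set them aside.

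Under $(\pi,\nu^*)$, every feature is a convex combination of $e_g$ and $e_\bot$. The same holds under $(\pi^*,\nu)$ when the min-player exits. When it stays, the feature at step 1 is $e_{\mathrm{in},j^*}$. The conditional mean at step 2 is then a convex combination of $\ell_{j^*,+}$ and $\ell_{j^*,-}$.

At step 3, the mean signed label is $\kappa tz_i$ at a pool state and $\kappa t$ at a side state. This function integrates to zero under $U_{j^*}$ and $U'_{j^*}$, and to $\kappa$ under both $Z_{j^*}$ and $Z'_{j^*}$. It therefore integrates to zero under each $\mu_{L,j^*,b}$ and under $\mu_{R,j^*}$. So the conditional mean at step 3 is $c_{j^*}(0)$. All later features are $e_g$ or $e_\bot$.

In both cases, it follows that

$$\mathsf U\le3\xi+\sum_{h=1}^H\big(\|e_g\|_{\Lambda_h^{-1}}+\|e_\bot\|_{\Lambda_h^{-1}}\big)+\|e_{\mathrm{in},j^*}\|_{\Lambda_1^{-1}}+\sum_{b=\pm1}\|\ell_{j^*,b}\|_{\Lambda_2^{-1}}+\|c_{j^*}(0)\|_{\Lambda_3^{-1}}.$$

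**Coverage.** A trajectory in the data contains the following features with at least the stated probabilities.

| Feature | $e_\bot$ | $\psi(e_g)$ | $e_g$ | $e_{\mathrm{in},j}$ | $\psi(\ell_{j,b})$ | $\psi(c_j(0))$ |
|---|---|---|---|---|---|---|
| Step | each $h$ | 1 | each $h\ge2$ | 1 | 2 | 3 |
| Probability | $\frac14$ | $\frac14$ | $\frac1{16}$ | $\frac1{2H^2}$ | $\frac1{4H^2}$ | $\frac1{8H^2}$ |

Apply Lemma D.3, using $v=4\psi(v)-3e_\bot$ where needed. Term by term,

$$\sqrt K\,\mathbb E\,\mathsf U\le3+(6H+10)+\sqrt2H+2(8H+6)+(4\sqrt8H+6)\le50H.\qquad∎$$

### C.5 Lower Bound on the Suboptimality

**Lemma C.3** (Reduction to estimation). *Each history-dependent policy $\widehat\pi$ determines a vector $\widehat z\in[-\frac12,\frac12]^n$ such that, for every $z$ and every $\widehat\nu$,*

$$\frac18\sum_{j^*,\alpha,\gamma}\min\{\mathrm{SubOpt},W\eta\}\ge\frac{W\eta}{48}\Big|\kappa-\frac{\langle z,\widehat z\rangle}n\Big|-3\xi.$$

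*Proof.* **Removing probes.** For $b=\pm1$, let $\nu^b$ stay at $x$ and play $b$ at both states $L_j$. Elsewhere it plays a fixed action that does not depend on $b$.

Let $\pi'$ follow $\widehat\pi$ until the first time that $\widehat\pi$ would probe, and play fixed non-probe actions from then on. After a probe, the probability of $s_4=g$ is at most $\frac14$. Without probes it is at least $\frac14$, since $|\gamma_j|\le\frac12$ and signed labels lie in $[-\frac12,\frac12]$. So $\pi'$ reaches $g$ at least as often as $\widehat\pi$ does.

We have $V_1^*(x)\ge W/2$ and $\mathrm{SubOpt}\ge(V_1^*(x)-V_1^{\widehat\pi,\nu^b}(x))_+$. Therefore

$$\mathrm{SubOpt}+3\xi\ge X:=W\max_b\big(\tfrac12-\mathbb P_{\pi',\nu^b}(s_4=g)\big)_+.\tag{5}$$

**The mean signed label.** Let $q_j$ be the probability that $\pi'$ enters branch $j$, so that $q_++q_-=1$. Let $f_{j,b}(s)$ be its expected signed label at the pool state $s$, after passing through $L_j$ against $\nu^b$. Let $f_j^R(s)$ be the same quantity after passing through $R_j$.

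The function $f_j^R$ does not depend on $b$, because $\nu^+$ and $\nu^-$ agree along that history. Duplicated actions have identical transitions, so all these quantities depend only on the policy and not on the game.

Write $U_j(f)$ and $Z_j(f)$ for integrals. Given that $\pi'$ enters branch $j$, its expected signed label at step 3 is

$$\lambda_j(\alpha,b)=\tfrac12\Big[\alpha U_j(f_{j,b})+(1-\alpha)U_j(f_j^R)+b\eta\big(Z_j(f_{j,b})-\kappa\big)\Big].$$

With $j=-j^*$, we thus have

$$\mathbb P_{\pi',\nu^b}(s_4=g)=\tfrac12+\gamma q_j\lambda_j(\alpha,b).\tag{6}$$

**Eliminating the effect of memory.** The expression $\lambda_j$ is affine in $\alpha$, so it extends to $\alpha=0$, where

$$\lambda_j(0,b)=\tfrac32\lambda_j(\tfrac14,b)-\tfrac12\lambda_j(\tfrac34,b).$$

Put $\bar f_j=(f_{j,+}+f_{j,-})/2$. Then $\lambda_j(0,-)-\lambda_j(0,+)=\eta(\kappa-Z_j(\bar f_j))$. Combining the two identities,

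$$\eta\,|\kappa-Z_j(\bar f_j)|\le3\sum_{\alpha\in\{1/4,3/4\}}\max_b|\lambda_j(\alpha,b)|.\tag{7}$$

Define

$$\widehat z_i=\tfrac12\sum_jq_j\big(\bar f_j(j,i,+)-\bar f_j(j,i,-)\big)\in[-\tfrac12,\tfrac12].$$

Then $\sum_jq_jZ_j(\bar f_j)=\langle z,\widehat z\rangle/n$. Insert (6) into (5), sum over both signs of $\gamma$, and apply (7):

$$\sum_{j^*,\alpha,\gamma}X\ge\frac W2\sum_jq_j\sum_\alpha\max_b|\lambda_j(\alpha,b)|\ge\frac{W\eta}6\Big|\kappa-\frac{\langle z,\widehat z\rangle}n\Big|.$$

The last expression is at most $W\eta$, so it also bounds $\sum\min\{X,W\eta\}$ from below. Dividing by 8 and using (5) proves the lemma. ∎

### C.6 Proof of Theorem 5.1

Draw $(z,j^*,\alpha,\gamma)$ uniformly. By Appendix C.3, the algorithm's output is independent of $(j^*,\alpha,\gamma)$ given $z$. Lemma C.3 therefore applies conditionally on $z$ and the output.

We now use Assouad's argument. Pair each $z$ with the vector obtained by flipping its $i$-th coordinate. Since $\widehat z_i$ takes values in an interval of length 1, (4) gives $\mathbb E[z_i\widehat z_i]\le\frac1{12}=\kappa/2$. Hence

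$$\mathbb E\min\{\mathrm{SubOpt},W\eta\}\ge\frac{W\eta}{576}-3\xi\ge\frac{W\eta}{1152}.\tag{8}$$

Fix a game in the family for which (8) holds. Since $W\ge H/4$ and $n\ge N/18$, it satisfies the claimed bound on $\mathbb E\,\mathrm{SubOpt}$.

For the ratio, note that $\sqrt t\ge\min\{t,W\eta\}/\sqrt{W\eta}$ for all $t\ge0$. The Cauchy–Schwarz inequality, (8) and Lemma C.2 give

$$\mathbb E\Big[\frac{\mathrm{SubOpt}}{\mathsf U}\Big]\ge\frac{\big(\mathbb E\sqrt{\mathrm{SubOpt}}\big)^2}{\mathbb E\,\mathsf U}\ge\frac{W\eta\sqrt K}{1152^2\cdot50H}\ge c_0\min\big\{\sqrt K,H\sqrt N\big\}.\qquad∎$$

## Appendix D: Technical Lemmas

**Lemma D.1** (Uniform concentration). *Let $\mathcal N$ be a fixed finite set of functions $\mathcal S\to[0,H]$. Under Assumptions 2.1 and 2.2, the following holds with probability at least $1-p$. For every $h$, and every $V:\mathcal S\to[0,H]$ within sup-distance $1/K$ of the convex hull of $\mathcal N$,*

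$$\|\widehat w_h(V)-w_h(V)\|_{\Lambda_h}\le H\sqrt{d\log(1+K)+2\log(H|\mathcal N|/p)}+2H\sqrt d+2.$$

*Proof.* Let $\varepsilon^\tau(V)=V(s_{h+1}^\tau)-\int V\,d\mathbb P_h(\cdot\mid s_h^\tau,a_h^\tau,b_h^\tau)$ and $E(V)=\sum_\tau\phi_h^\tau\varepsilon^\tau(V)$. Then

$$\widehat w_h(V)-w_h(V)=\Lambda_h^{-1}\big(E(V)-w_h(V)\big),\qquad\|w_h(V)\|\le2H\sqrt d.$$

For fixed $V$, the features are predictable, and the noises are conditionally centered and $H$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) then states that, with probability at least $1-\delta$,

$$\|E(V)\|_{\Lambda_h^{-1}}^2\le2H^2\log\big(\det(\Lambda_h)^{1/2}/\delta\big).$$

Use $\det\Lambda_h\le(1+K)^d$ and a union bound over $h$ and $\mathcal N$. Since $E$ is linear in $V$, the bound extends to the convex hull. Changing $V$ by at most $1/K$ changes $\|E(V)\|_{\Lambda_h^{-1}}$ by at most 2. ∎

**Lemma D.2** (Sign patterns; Matoušek, 2002, Theorem 6.2.1). *For $M\ge d\ge2$, any $M$ real polynomials of degree at most $D$ in $d$ variables realize at most $(50DM/d)^d$ sign patterns in $\{-,0,+\}^M$.*

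Dummy variables or polynomials can be added to meet the condition $M\ge d\ge2$.

**Lemma D.3** (Observed features). *If a feature $v$ occurs $T$ times at step $h$, then $\|v\|_{\Lambda_h^{-1}}^2\le1/(1+T)$. If it occurs there with probability at least $q$ in each of $K$ independent trajectories, then $\mathbb E\|v\|_{\Lambda_h^{-1}}\le(Kq)^{-1/2}$.*

*Proof.* From $\Lambda_h\succeq I+Tvv^\top$ and $\|v\|\le1$ we get $\|v\|_{\Lambda_h^{-1}}^2\le\|v\|^2/(1+T\|v\|^2)\le1/(1+T)$. For $T\sim\mathrm{Bin}(K,q)$, we have $\mathbb E[1/(1+T)]\le1/(Kq)$. Jensen's inequality completes the proof. ∎
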